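# Optimal response-guided onsets for randomization tests under absorbing treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $N$ units starts a permanent treatment at one of $K$ admissible onsets, randomization $p$-values decay roughly as $K^{-N}$. This rate was established for onsets drawn before the experiment begins. We ask what is gained when an onset may respond to the outcomes already seen. Validity is required for every table of potential outcomes in the null. Power is evaluated under a known model with independent outcomes, one distribution per unit and phase, and a monotone likelihood ratio with finite divergence. For fixed $N$ and $K\to\infty$, the smallest level at which any design and test reach power $\pi$ is asymptotic to $v(\pi)K^{-N}$, with $v$ explicit. We construct a design that attains this constant. Its test is valid in finite samples for a bounded null under no anticipation and no interference, even if effects depend on treatment duration. Above an explicit power threshold, every prespecified design has a larger constant. For small Gaussian shifts, it is asymptotically optimal to start treatment when a cumulative sum first reaches a random height. In terms of the expected $p$-value, this rule is then worth exactly a doubling of the onset window.

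## 1 Introduction

A multiple-baseline or stepped-wedge experiment makes one irreversible decision for each unit, namely when treatment starts. Randomizing that decision yields tests whose validity needs no model for the outcome series. With few units, however, these tests need a wide window of admissible onsets, and treatment may have to be withheld for a long time.

Chen (2026) developed the theory of such tests for nulls that bound the effect in every unit-period cell. That paper proves finite-sample validity when outcomes do not depend on treatment duration. For the mean contrast and the Wilcoxon rank sum, it shows that the $p$-value is of order $K^{-N}$, with upper and lower bounds separated by constants and a polylogarithmic factor. The window needed for a target power is found by simulation. There, and in the estimation theory of Chen and Liang (2026), the onsets are drawn without reference to the outcomes.

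Single-case researchers often watch the baseline before intervening. Edgington (1975), Ferron and Ware (1994), and Ferron and Jones (2006) reconcile this practice with randomization, for example by randomizing once the baseline looks stable. Tests of a sharp null remain valid under adaptive assignment if the assignment rule is rerun on the observed outcomes (Simon and Simon, 2011). Xiong et al. (2024) adapt a staggered rollout to improve the precision of a regression estimator. To our knowledge, the use of the outcomes that makes an onset randomization test most powerful has not been determined.

There is a simple reason to expect a gain. A counterfactual onset counts against the realized one if it fits the data at least as well. Under a prespecified design, such competitors occur on both sides of the realized onset. The earlier competitors are visible before treatment starts, so the experimenter can wait until there are none. This means starting after a run of poor outcomes, and the test must account for the resulting regression to the mean.

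We obtain three results.

1. The imputation test for a bounded null can fail under response-guided onsets. We give two guided designs with valid tests, assuming only no anticipation and no interference.
2. Under a known independent-outcome model (Assumption 2), we find the exact constant in the $K^{-N}$ law, optimized over all designs and all valid tests. It holds for every fixed $N$ and every fixed alternative in the model. Prespecified designs miss it at every power above an explicit threshold.
3. For small Gaussian shifts, the optimal $p$-value has an explicit limit law. Its mean is asymptotically $2^{-N}$ times the best mean under a prespecified design.

Several ingredients have earlier sources. Change times that occur only at records of a likelihood-ratio walk are the least favorable ones in the analyses of the CUSUM procedure by Ritov (1990) and Beibel (1996). Here, times of this kind are the most favorable ones for the experimenter. Our bound on power follows the meta-converse method of Polyanskiy et al. (2010), with a truncated form of the maximized likelihood of Shtarkov (1987) as the reference measure. The simpler of our tests pools units by a weighted form of the additive rule of Edgington (1972).

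Section 2 gives the framework, and Section 3 the designs and their validity. Section 4 contains the power theory, and Section 5 its consequences for planning. All proofs are in the Supplement at the end.

## 2 Framework

### 2.1 Potential outcomes and null hypotheses

We number the periods so that the admissible onsets are $1,\ldots,K$, and put $n=K-1$. The series covers periods $1,\ldots,K$ and any finite number of periods on either side. Periods $t\le0$ form the run-in. Unit $i$ is treated from period $S_i$ onward, and $R_i=S_i-1\in\{0,\ldots,n\}$ is its last untreated period.

**Assumption 1 (No interference and no anticipation).** The outcome of cell $(i,t)$ is a function $Y_{it}(s)$ of the onset $s$ of unit $i$ alone. There is a baseline series $Y^{(0)}_{it}$ with $Y_{it}(s)=Y^{(0)}_{it}$ for $t<s$.

For $t\ge s$, the effect $\tau_{it}(s)=Y_{it}(s)-Y^{(0)}_{it}$ may depend on $s$ in any way. Given finite bounds $\delta=(\delta_{it})$, the sharp and bounded nulls are
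$$
H_\delta:\ \tau_{it}(s)=\delta_{it},\qquad H_{\le\delta}:\ \tau_{it}(s)\le\delta_{it},\qquad\text{for all } i \text{ and } s\le t .
$$
We observe $Y_{it}=Y_{it}(S_i)$. The adjusted outcomes are $\check Y_{it}=Y_{it}-\delta_{it}\mathbf 1(t\ge S_i)$.

### 2.2 Guided onsets

**Definition 1 (Designs and tests).** A *guided design* draws a random seed $\zeta$ from a known distribution. Whether $R_i=k$ is then determined by $\zeta$ and the outcomes of all units through period $k$. The design is *prespecified* if the onsets depend on $\zeta$ alone. A test is a function $\varphi\in[0,1]$ of the seed and the outcomes. It has level $\alpha$ for a null if $\mathbb E\varphi\le\alpha$ at every fixed table in that null.

Here $\mathbb P$ and $\mathbb E$ refer to the seed only. A $p$-value is valid if $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha$ at every such table. Given the seed, $Y$ and $\check Y$ determine each other period by period, so we regard designs and tests as functions of $(\zeta,\check Y)$.

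For a nonincreasing score $\ell_i:\mathbb R\to\mathbb R$, define the walk, its running maximum, and its rise after time $r$:
$$
X_i(k)=\sum_{t=1}^k\ell_i(\check Y_{it}),\qquad M_i(k)=\max_{0\le u\le k}X_i(u),\qquad G_i(r,k)=\max_{r\le u\le k}X_i(u)-X_i(r).
$$
Poor outcomes move the walk up. Time $k$ is a *record* if $X_i(k)>X_i(u)$ for all $0\le u<k$. In particular, $0$ is a record.

### 2.3 The working model

The next assumption is used to tune the designs and to evaluate power. No validity statement requires it to be true.

**Assumption 2 (Working model).** For $t\ge s$, $Y_{it}(s)=Y^{(1)}_{it}$. The pairs $(Y^{(0)}_{it},Y^{(1)}_{it}-\delta_{it})$ are independent across cells and independent of the seed, with known marginals $F_{0i}$ and $F_{1i}$. The score $\ell_i=\log(dF_{0i}/dF_{1i})$ is finite and nonincreasing, and $D_i=\int\ell_i\,dF_{0i}\in(0,\infty)$.

Examples are upward shifts of Gaussian, logistic, or Laplace noise, and increases in a Bernoulli or Poisson mean. We write $P$ and $E$ when both the table and the seed are random, and call $E\varphi$ the power.

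Under $P_0$ and $P_1$, the $X_i$ are independent infinite random walks whose outcomes are all drawn from $F_{0i}$ and $F_{1i}$, respectively. They drift to $+\infty$ under $P_0$ and to $-\infty$ under $P_1$. Let $G_i$ have the law of $\sup_kX_i(k)$ under $P_1$, and let $G_i^-$ have the law of $-\inf_kX_i(k)$ under $P_0$. Take all these variables to be independent, and put
$$
\Sigma=\sum_{i=1}^NG_i,\qquad \Sigma^{\rm pre}=\sum_{i=1}^N\max(G_i,G_i^-).
$$
Their quantile functions are $q$ and $q^{\rm pre}$. For a set $\mathcal J$ of units, define
$$
V_{\mathcal J}(b)=E_0\,\#\Big\{(k_i)_{i\in\mathcal J}\in\{0,1,\ldots\}^{\mathcal J}:\ \sum_{i\in\mathcal J}M_i(k_i)\le b\Big\},\qquad V_\emptyset(b)=\mathbf 1(b\ge0).
$$
This function is finite and nondecreasing. It vanishes for $b<0$ and is at least $1$ for $b\ge0$. We write $V$ when $\mathcal J$ contains all units.

## 3 Bounded nulls

For prespecified onsets and no duration dependence, Theorem 1 of Chen (2026), which builds on Caughey et al. (2023), shows that the test of $H_\delta$ with an effect-increasing statistic is valid for $H_{\le\delta}$. This does not carry over to general guided designs.

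**Example 1 (Imputation can fail).** Let $N=1$, $K=3$, and $\delta=0$. With probability $1/2$, set $S=1$. Otherwise, set $S=2$ if $Y_1\le1$ and $S=3$ if $Y_1>1$. The statistic is the sum of the treated outcomes, and the $p$-value reruns the design on the imputed table.

Take baseline $(2,-3,0)$ and treated outcomes $(1,-3,0)$, so that $H_{\le0}$ holds. If $S=1$, the reference onsets are $1$ and $2$, with statistics $-2$ and $-3$. Otherwise $S=3$, and the reference onsets are $3$ and $1$, with statistics $0$ and $-1$. The $p$-value therefore equals $1/2$ with probability one.

### 3.1 The threshold design

**Definition 2 (Threshold design).** Fix heights $L_i>0$ and draw independent uniform variables $U_i$ on $(0,1)$. Let $R_i$ be the first $k\le n$ with $X_i(k)\ge L_iU_i$, and put $p_i=M_i(n)/L_i-U_i$. If there is no such $k$, the unit is *forced*, with $R_i=n$ and $p_i=1$. The pooled $p$-value is
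$$
p=\min\bigg\{1,\ \frac{(\sum_iL_ip_i)^N}{N!\,\prod_iL_i}\bigg\}. \tag{1}
$$

**Proposition 1 (Validity, threshold design).** Under Assumption 1, (1) is a valid $p$-value for $H_{\le\delta}$. The nonincreasing scores and the heights may be chosen using the run-in outcomes.

Section S1 gives the proof. The test asks whether the walk stopped climbing close to the randomly chosen height, which a fixed baseline can arrange for only a small set of heights. The onsets do not depend on $\delta$, and $p$ is nondecreasing in $\delta$. Inverting the test over constant bounds thus gives a lower confidence bound for the largest effect.

### 3.2 The relay design

When the effect is not small, the walk overshoots its target by a non-negligible amount. The second design takes account of the individual steps. Units start one after another and share a budget for their post-onset rises.

**Definition 3 (Relay design).** Fix $g\ge0$ and an integer $B$ with $N\le B\le K$. Put $m=\lfloor K/B\rfloor$ and split $\{0,\ldots,Bm-1\}$ into $B$ consecutive blocks of length $m$. Assign the units to distinct blocks uniformly at random, and draw independent uniform variables $U_i$ on $(0,1)$.

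Process the units in time order, starting with budget $b=g$. Suppose unit $i$ has block $I$, and let $\mathcal J$ be the set of later units.

1. If $b\ge0$, put
$$
f(x)=\frac{V_{\mathcal J}(b-x)}{V_{\mathcal J}(b)},\qquad w=\frac{V_{\mathcal J\cup\{i\}}(b)}{V_{\mathcal J}(b)}.
$$
As outcomes arrive, compute weights $a_k$, $k\in I$, recursively from
$$
\sum_{r\in I,\ r\le k}a_r\,f\{G_i(r,k)\}=1. \tag{2}
$$
2. Let $R_i$ be the first $k\in I$ with $(w/m)\sum_{r\in I,\,r\le k}a_r\ge U_i$. If there is none, or if $b<0$, the unit is *forced* and $R_i=\max I$.
3. At the end of the block, replace $b$ by $b-G_i(R_i,\max I)$.

Call unit $i$ *located* if
$$
X_i(R_i)>X_i(u)\ \text{ for all }0\le u<\min I,\qquad\text{and}\qquad G_i(R_i,n)=G_i(R_i,\max I). \tag{3}
$$
The test rejects if no unit is forced, every unit is located, and the final budget is nonnegative.

Since $f(0)=1$, equation (2) determines $a_k$ from outcomes through period $k$, so this is a guided design. Earlier candidate onsets lose their chance of rejecting as the walk rises past them, and (2) passes exactly the lost amount to the current time.

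With one unit, the weights are $0$ or $1$. A new candidate onset appears whenever the walk has risen by more than $g$ since the previous candidate. The candidates are thus the alarm times of a repeated one-sided sequential probability ratio test.

**Theorem 1 (Validity, relay design).** Build the relay design from any model as in Assumption 2. For every table that satisfies Assumption 1 and $H_{\le\delta}$,
$$
\mathbb P(\text{reject})\le\frac{V(g)}{m^N\,B(B-1)\cdots(B-N+1)}. \tag{4}
$$

This is also proved in Section S1. Condition (3) leaves at most one block assignment able to reject. Given that assignment, (2) contributes a factor $1/m$ for each unit.

## 4 Power with few units and many periods

### 4.1 A bound for all designs and tests

Put $C_i=E_1\exp\{M_i(n)\}$. Lemma S1 shows that $C_i\le nD_i+2$ and that
$$
\frac{C_i}{K}\to c_i=\frac{P(G_i=0)}{E_0\min\{k:X_i(k)>0\}}>0\qquad(K\to\infty).
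$$

**Theorem 2 (Finite-sample lower bounds).** Let Assumptions 1 and 2 hold. Consider a test of level $\alpha$ for $H_\delta$ with power at least $\pi\in(0,1)$.

(a) Under any guided design,
$$
\alpha\prod_{i=1}^N\{C_i+q(\pi)\}\ \ge\ \int_0^\pi e^{q(u)}\,du .
$$
(b) Under any prespecified design,
$$
\alpha\prod_{i=1}^N\{C_i+2q^{\rm pre}(\pi)\}\ \ge\ \int_0^\pi e^{q^{\rm pre}(u)}\,du .
$$

Section S3 gives the proof. No design can influence the rise $G_i$ that follows the onset. A prespecified design also has no control over how much higher the walk stood before the onset, which brings in $G_i^-$. Neither bound depends on the length of the run-in or the follow-up.

### 4.2 The exact constant

Let $\alpha_K(\pi)$ be the infimum of the levels at which some guided design and some test of $H_{\le\delta}$ have power at least $\pi$. Define $\alpha_K^{\rm pre}(\pi)$ in the same way for prespecified designs. Put
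$$
v(\pi)=\frac{1}{\prod_ic_i}\int_0^\pi e^{q(u)}\,du,\qquad v^{\rm pre}(\pi)=\frac{1}{\prod_ic_i}\int_0^\pi e^{q^{\rm pre}(u)}\,du .
$$

**Theorem 3 (Optimal level and power).** Let Assumptions 1 and 2 hold, with $N$ and the distributions fixed, and let $K\to\infty$.

(a) For every $\pi\in(0,1)$,
$$
K^N\alpha_K(\pi)\to v(\pi).
$$
The limit is the same if the level is required only for $H_\delta$.

(b) If $\pi=P(\Sigma\le g)$ for some $g\ge0$, then $v(\pi)=V(g)$. The relay design with this $g$ and $B=\lfloor\sqrt K\rfloor$ has level $\{V(g)+o(1)\}K^{-N}$ and power at least $\pi-o(1)$.

(c) For every $\pi\in(0,1)$ with $\pi>P(\Sigma^{\rm pre}=0)$,
$$
\liminf_{K\to\infty}K^N\alpha_K^{\rm pre}(\pi)\ \ge\ v^{\rm pre}(\pi)\ >\ v(\pi).
$$

The proof is given in Section S4. By part (a), passing from the sharp null to the bounded null with arbitrary duration dependence costs nothing to first order. Part (c) covers independent, permuted, and restricted onsets, with any test statistic.

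**Example 2 (Binary outcomes).** Let $N=1$ and $\delta=0$, and let treatment raise a success probability from $1/3$ to $2/3$. The steps of the walk are $\pm\log2$, and $c_1=1/6$. Each of $G_1$ and $G_1^-$ is at least $j\log2$ with probability $2^{-j}$. For power $7/8$,
$$
v=6\Big(\tfrac12+\tfrac24+\tfrac48\Big)=9,\qquad v^{\rm pre}=6\Big(\tfrac14+\tfrac{2\cdot5}{16}+\tfrac{4\cdot13}{64}+\tfrac{8\cdot7}{64}\Big)=15.375 .
$$
To first order as $\alpha\to0$, the best guided design needs $9/\alpha$ onsets, while every prespecified design needs at least $15.375/\alpha$.

### 4.3 Small Gaussian effects

Now let $F_{0i}=\mathcal N(\mu_i,\sigma_i^2)$ and $F_{1i}=\mathcal N(\mu_i+\Delta,\sigma_i^2)$, as when $\tau_{it}(s)=\delta_{it}+\Delta$ with $\Delta>0$. Then
$$
\ell_i(y)=\frac{\Delta}{\sigma_i^2}\Big(\mu_i+\frac\Delta2-y\Big),\qquad D_i=\frac{\Delta^2}{2\sigma_i^2}.
$$
The *small-effect limit* is $\Delta\to0$ and $K\Delta^2\to\infty$, with $N$ and the $\sigma_i$ fixed. Put $\Theta=\prod_i(KD_i)$, and let $\Gamma_N$ be a sum of $N$ independent standard exponential variables.

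**Theorem 4 (Optimality of the threshold design).** In the Gaussian model and the small-effect limit, the following hold.

(a) For any guided designs and any $p$-values valid for $H_\delta$,
$$
\limsup P(\Theta p\le x)\le P\Big(\frac{\Gamma_N^N}{N!}\le x\Big)\quad\text{for all }x>0,\qquad \liminf\Theta\,E(p)\ge\frac12\binom{2N}{N}.
$$
(b) For the threshold design with $L_i=\max\{1,\,nD_i-(nD_i)^{3/4}\}$, the $p$-value (1) satisfies
$$
\Theta p\ \xrightarrow{d}\ \frac{\Gamma_N^N}{N!},\qquad \Theta\,E(p)\to\frac12\binom{2N}{N}.
$$
(c) The convergence in distribution in (b) persists if the design and test replace $\mu_i$ and $\sigma_i^2$ by the sample mean and variance of at least $\rho K$ run-in periods, for a fixed $\rho>0$.

Section S5 proves the theorem. In this limit, the overshoot vanishes and each post-onset rise is standard exponential, so the units need not be coordinated. Raising a treated outcome can only lower (1). The power in (b) is therefore also a lower bound for all effects with $\tau_{it}(s)\ge\delta_{it}+\Delta$.

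**Theorem 5 (The factor of two).** In the Gaussian model, for every $K$ and $\Delta$, every prespecified design, and every $p$-value valid for $H_\delta$,
$$
E(p)\ \ge\ \frac12\binom{2N}{N}\prod_{i=1}^N\frac{2}{nD_i+8}. \tag{5}
$$
In the small-effect limit, independent uniform onsets with the Fisher randomization test based on $\sum_iX_i(s_i-1)$ attain this bound:
$$
\Theta\,E(p)\to2^N\cdot\frac12\binom{2N}{N}.
$$

Section S6 gives the proof. Since $\Theta$ is proportional to $K^N$, the best prespecified design needs $2K$ onsets, to first order, to match the expected $p$-value of the threshold design with $K$.

## 5 Planning an experiment

*The window.* Let $\sigma^2$ be the geometric mean of the $\sigma_i^2$, and let $\chi^2_{2N}(\pi)$ be the $\pi$-quantile of the chi-squared distribution with $2N$ degrees of freedom. By Theorem 4, as $\Delta\to0$ and $\alpha\to0$, the window that is necessary and sufficient for power $\pi$ in the Gaussian model is
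$$
K\ \sim\ \Big(\frac{\sigma}{\Delta}\Big)^2\,\frac{\chi^2_{2N}(\pi)}{(\alpha\,N!)^{1/N}}. \tag{6}
$$
The coefficient of $(\sigma/\Delta)^2\alpha^{-1/N}$ takes the following values.

| Power | $N=1$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|
| 0.8 | 3.22 | 4.23 | 4.71 | 4.98 |
| 0.9 | 4.61 | 5.50 | 5.86 | 6.04 |

Formula (6) is a limit. It is only a rough guide when $\alpha^{1/N}$ is not small, as with four units at level $0.05$.

*The cost of prespecifying.* With one unit, $\Sigma^{\rm pre}$ converges to the maximum of two independent standard exponential variables. Theorem 2(b) then bounds the coefficient of any prespecified design below by
$$
2\int_0^\pi\frac{du}{1-\sqrt u}=4\{-\log(1-\sqrt\pi)-\sqrt\pi\}.
$$
At power $0.8$, this exceeds $5.41$, against $3.22$ for the threshold design.

*The planned effect.* The Gaussian score is centered at $\mu_i+\Delta/2$. If the true excess over the bound is at most $\Delta/2$, the walk does not drift downward after the onset. Hence $\Delta$ should be the smallest excess that the experiment is meant to detect.

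## 6 Discussion

Under the working model, letting onsets respond to outcomes leaves the rate $K^{-N}$ unchanged and improves its constant. Above the power threshold in Theorem 3(c), the best constant cannot be reached without doing so. The resulting tests keep their level under trends, serial dependence, and duration-dependent effects.

The optimality results are narrower than the validity results. They assume independent outcomes and, apart from Theorem 4(c), known distributions, whereas the power bounds of Chen (2026) cover deterministic classes of baselines. The relay design also needs $\delta$ in advance, and we have not studied its power at moderate $K$. Optimal designs for dependent series and for quantile nulls are not treated here.

## Supplement

### S1 Proofs of Proposition 1 and Theorem 1

Fix a table in $H_{\le\delta}$. A superscript $0$ marks quantities computed from the baseline series. We have $\check Y_{it}=Y^{(0)}_{it}$ for $t\le R_i$ and $\check Y_{it}\le Y^{(0)}_{it}$ afterward. Since $\ell_i$ is nonincreasing,
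$$
X_i=X_i^0\ \text{ on }\{0,\ldots,R_i\},\qquad X_i-X_i^0\ \text{ is nondecreasing}. \tag{S1}
$$

*Proof of Proposition 1.* The run-in outcomes do not depend on the seed, so the scores and heights are constants. Put $z_i=M_i^0(n)/L_i$. Unit $i$ is unforced exactly when $U_i\le z_i$, and then $p_i\ge z_i-U_i$ by (S1).

For $0\le x<1$, the event $p_i\le x$ therefore implies $U_i\in[z_i-x,z_i]$, which has probability at most $x$. Each $p_i$ depends only on $U_i$. The $p_i$ are thus independent and stochastically at least uniform. Hence $\mathbb P(\sum_iL_ip_i\le z)$ is at most the volume of the simplex $\{x\ge0:\sum_iL_ix_i\le z\}$, which is $z^N/(N!\prod_iL_i)$. ∎

*Properties of the weights.* In (2), $a_{\min I}=1$. Subtracting consecutive equations gives
$$
a_k=\sum_{r\in I,\ r<k}a_r\big[f\{G_i(r,k-1)\}-f\{G_i(r,k)\}\big],\qquad k>\min I .
$$
Because $f$ is nonincreasing, induction gives $a_k\ge0$, and (2) then gives $a_k\le1$. If $a_k>0$ and $k>\min I$, some $r<k$ has $a_r>0$ and $X_i(k)>\max_{r\le u<k}X_i(u)$. A second induction yields
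$$
a_k>0\ \Longrightarrow\ X_i(k)=\max_{\min I\le u\le k}X_i(u). \tag{S2}
$$

*Proof of Theorem 1.* Suppose unit $i$ is located in block $I$. By (3) and (S1), $X_i^0(u)<X_i^0(R_i)$ for $u<\min I$. Let $u_*$ maximize $X_i$ on $\{R_i,\ldots,\max I\}$. For $\max I<u\le n$,
$$
X_i^0(u)-X_i^0(u_*)\le X_i(u)-X_i(u_*)\le0 .
$$
So $I$ contains the first maximizer of $X_i^0$ on $\{0,\ldots,n\}$. That maximizer is fixed by the table. At most one of the $B(B-1)\cdots(B-N+1)$ assignments can therefore lead to rejection.

Condition on that assignment and on the uniform variables of the units before $i$. This fixes the current budget $b$. Suppose $b\ge0$, and let $a_r^0$ be the weights obtained by running (2) on the baseline through the whole block. They agree with the actual weights up to $R_i$. Hence the unit is unforced with $R_i=r$ with conditional probability at most $wa_r^0/m$. Also, $G_i(R_i,\max I)\ge G_i^0(R_i,\max I)$ by (S1). Therefore, conditionally,
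$$
\mathbb E\big[\mathbf 1(i\text{ unforced})\,V_{\mathcal J}\{b-G_i(R_i,\max I)\}\big]
\le V_{\mathcal J}(b)\,\frac wm\sum_{r\in I}a_r^0f\{G_i^0(r,\max I)\}
=\frac{V_{\mathcal J\cup\{i\}}(b)}{m},
$$
where the equality uses (2). For $b<0$, the first and last expressions are both zero.

Apply this inequality successively from the last unit to the first, starting with $V_\emptyset(b)=\mathbf 1(b\ge0)$. Given the assignment, the probability that no unit is forced and the final budget is nonnegative is at most $V(g)/m^N$. ∎

### S2 Random-walk identities

We use the standard fact that a walk with positive mean has finite expected first-passage times. We also use Ville's inequality: a nonnegative martingale started at $z$ reaches $x$ with probability at most $z/x$. The process $e^{X_i}$ is a $P_1$-martingale, and $e^{-X_i}$ is a $P_0$-martingale. Thus $G_i$ and $G_i^-$ are stochastically at most standard exponential. The next lemma collects classical ladder-time calculations (see Siegmund, 1985, Chapter VIII).

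**Lemma S1.** Under Assumption 2:

1. $c_i>0$ and $E\{e^\Sigma\mathbf 1(\Sigma\le g)\}=V(g)\prod_ic_i$.
2. $C_i/K\to c_i$.
3. $C_i\le nD_i+2$.

*Proof.* Drop the index $i$. Let $\nu=\min\{k:X(k)>0\}$, and define measures
$$
\eta(dx)=\sum_{k\ge0}P_0\{k\text{ is a record},\,X(k)\in dx\},\qquad \omega(dx)=\sum_{k\ge0}P_0\{M(k)\in dx\}.
$$
Each record remains the running maximum for a mean time $E_0\nu$, so $\omega=(E_0\nu)\,\eta$. Now split the $P_1$-walk at its first global maximizer, and use $dP_1/dP_0=e^{-X(k)}$ on the first $k$ steps. This gives
$$
P(G\in dx)=P(G=0)\,e^{-x}\eta(dx).
$$
As $G$ is finite, $P(G=0)>0$. It follows that $e^xP(G\in dx)=c\,\omega(dx)$. Convolving over the units proves part 1, since $V(g)=(\omega_1*\cdots*\omega_N)[0,g]$.

The same decomposition on $\{0,\ldots,n\}$ gives
$$
C=\sum_{k=0}^nP_0(k\text{ is a record})\,P_1\{M(n-k)=0\}.
$$
Since $P_1\{M(j)=0\}\to P(G=0)$, replacing the second factor by $P(G=0)$ changes the sum by $o(n)$. The elementary renewal theorem then gives part 2.

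Doob's inequality gives $e^xP_1\{M(n)\ge x\}\le P_0\{M(n)\ge x\}$. Integrating over $x>0$ yields $C\le1+E_0M(n)$. By time reversal, $M(n)-X(n)$ under $P_0$ is stochastically at most $G^-$. Thus $E_0M(n)\le nD+1$, which proves part 3. ∎

### S3 Proof of Theorem 2

Extend the working model to all integer periods, with the design and test ignoring the added ones. Let $Q$ be the law under which the seed keeps its distribution and is independent of the $\check Y_{it}$, which are independent with laws $F_{0i}$ for $t\le0$ and $F_{1i}$ for $t\ge1$. Put $\Lambda_i(k)=e^{X_i(k)}$ and $\Lambda_i^*=e^{M_i(n)}$. We use three facts.

First, the event $\{t\le R_i\}$ is determined by the seed and the periods before $t$. Given these, the adjusted outcomes in period $t$ are independent under $P$, with law $F_{0i}$ if $t\le R_i$ and $F_{1i}$ otherwise. Hence, for the law of $(\zeta,\check Y)$,
$$
dP/dQ=\prod_i\Lambda_i(R_i). \tag{S3}
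$$

Second, the same conditional laws arise from the following construction. Draw in advance, independently for each unit, an i.i.d. baseline sequence and an independent i.i.d. treated sequence. Report the baseline through $R_i$, and then report the treated sequence from its first term. Under every guided design, the post-onset walks are therefore independent $P_1$-walks. We may take $G_i=\sup_{k\ge R_i}X_i(k)-X_i(R_i)$.

Third, for any array $y$, the table with baseline $y$ and effects $\delta$ lies in $H_\delta$ and gives $\check Y=y$ for every seed. Hence
$$
\mathbb E\,\varphi(\zeta,y)\le\alpha\quad\text{for all }y. \tag{S4}
$$

*Part (a).* Put $g=q(\pi)$. Since $0\le\varphi\le1$ and $\min(\Sigma,g)\le\sum_i\min(G_i,g)$,
$$
\varphi\le(1-e^{\Sigma-g})_++e^{-g}\,\varphi\prod_ie^{\min(G_i,g)}. \tag{S5}
$$
The first term on the right has mean $\pi-e^{-g}\int_0^\pi e^{q(u)}du$.

For the second term, define $Z_i=\min\{\sup_{k\ge0}\Lambda_i(k),\,e^g\Lambda_i^*\}$. This is a function of row $i$ of $\check Y$ alone, and $\Lambda_i(R_i)e^{\min(G_i,g)}\le Z_i$. By (S3) and (S4),
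$$
E\Big\{\varphi\prod_ie^{\min(G_i,g)}\Big\}\le E_Q\Big(\varphi\prod_iZ_i\Big)\le\alpha\prod_iE_QZ_i .
$$
Ville's inequality, applied after time $n$, gives
$$
E_Q(Z_i\mid \check Y_{i1},\ldots,\check Y_{in})\le\Lambda_i^*+\int_{\Lambda_i^*}^{e^g\Lambda_i^*}\frac{\Lambda_i(n)}{x}\,dx=\Lambda_i^*+g\Lambda_i(n). \tag{S6}
$$
So $E_QZ_i\le C_i+g$. Taking expectations in (S5) and using $E\varphi\ge\pi$ proves (a).

*Part (b).* Extend the walk backward by $X_i(-k)=-\sum_{t=1-k}^0\ell_i(\check Y_{it})$. Given the seed, the onsets are constants. The variables $\sup_{k\in\mathbb Z}X_i(k)-X_i(R_i)$ are then independent and distributed as $\max(G_i,G_i^-)$.

Repeat the argument with these variables, with $g=q^{\rm pre}(\pi)$, and with the supremum in $Z_i$ taken over $\mathbb Z$. Under $Q$, the process $k\mapsto\Lambda_i(-k)$ is a martingale started at $1$ and independent of the positive periods. The integrand in (S6) becomes $\{\Lambda_i(n)+1\}/x$, so $E_QZ_i\le C_i+2g$. ∎

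### S4 Proof of Theorem 3

*Lower bounds.* Theorem 2 and Lemma S1 give $\liminf K^N\alpha_K(\pi)\ge v(\pi)$ and $\liminf K^N\alpha_K^{\rm pre}(\pi)\ge v^{\rm pre}(\pi)$, even for tests of $H_\delta$.

We have $q^{\rm pre}\ge q$. Also, $\ell_i$ is negative with positive $F_{0i}$-probability, because $\int e^{-\ell_i}dF_{0i}=1$ and $D_i>0$. Hence $P(\Sigma^{\rm pre}=0)<P(\Sigma=0)$. Between these two numbers, $q^{\rm pre}>0=q$. This proves (c).

*Part (b).* The identity $v(\pi)=V(g)$ is part 1 of Lemma S1, and the level follows from (4). For the power, use the construction with two sequences from Section S3. On $\{\Sigma\le g\}$, the budget never becomes negative. It is therefore enough to show that a unit reached with $b\ge0$ is unforced and located with probability tending to one.

Condition on the block assignment and on all variables of the earlier units, and drop the index $i$. Then $f$ is fixed and satisfies $0\le f(x)\le\mathbf 1(x\le g)$ for $x\ge0$. Moreover,
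$$
w=\int f\,d\omega\le\bar w:=\omega[0,g]<\infty .
$$
Compute the weights from the baseline walk over the whole block, and put $A=\sum_{r\in I}a_r^0$. Fix an integer $h\ge1$. All bounds below are uniform in the conditioning.

*Step 1: forcing is rare.* The unit is forced with probability $E(1-wA/m)_+$. Put
$$
W_r=\sum_{k\ge r}f\{G^0(r,k)\},
$$
which has mean $w$. Summing (2) over $k\in I$ gives $m\le\sum_{r\in I}a_r^0W_r$.

Write $W_r=W_r'+W_r''$, where $W_r'$ contains the first $h$ terms. Then $EW_r'\le w$, and
$$
EW_r''\le\epsilon_h:=\sum_{k\ge h}P_0\{M(k)\le g\}.
$$
Here $\epsilon_h\to0$ as $h\to\infty$, because $\bar w<\infty$. Since $0\le a_r^0\le1$,
$$
m-wA\le\sum_{r\in I}a_r^0(W_r'-EW_r')+\sum_{r\in I}W_r'' .
$$
The $r$th term of the first sum is bounded by $h$ in absolute value. It has mean zero given the first $r$ steps and is determined by the first $r+h-1$ steps. Terms at distance $h$ or more are therefore uncorrelated, and the sum has second moment at most $2h^3m$. Thus
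$$
P(\text{forced})\le(2h^3/m)^{1/2}+\epsilon_h .
$$

*Step 2: the onset avoids the ends of the block.* Each time in $I$ is selected by an unforced unit with probability at most $\bar w/m$. The first and last $h$ times of $I$ together have probability at most $2h\bar w/m$.

*Step 3: the unit is located.* Suppose the unit is unforced and $\min I+h\le R\le\max I-h$. Then $a_R>0$, so (S2) gives $X^0(R)\ge X^0(\min I+h)$. The first condition in (3) can fail only if $X^0(\min I+h)\le X^0(u)$ for some $u<\min I$. By time reversal, this event has probability at most $P_0\{\inf_{k>h}X(k)\le0\}$.

The second condition in (3) can fail only if the post-onset walk has not reached its supremum within $h$ steps. This event has probability $P_1\{M(h)<\sup_kX(k)\}$.

Both probabilities vanish as $h\to\infty$. Letting $K\to\infty$, so that $m\to\infty$, and then $h\to\infty$ proves (b).

*Part (a).* Call a pair $(\pi,x)$ attainable if some sequence of designs and tests of $H_{\le\delta}$ has power at least $\pi-o(1)$ and level at most $\{x+o(1)\}K^{-N}$. The attainable set is convex, since the seed can select between two designs. It is closed, by a diagonal argument.

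The set contains $(0,0)$. By (b), it contains $(\pi,v(\pi))$ for every $\pi=P(\Sigma\le g)$. By closure, it also contains this point for every $\pi=P(\Sigma<g)$. Between these two values of $\pi$, the function $v$ is linear. Its whole graph is therefore attainable.

Thus $\limsup K^N\alpha_K(\pi)\le v(\pi')$ for every $\pi'\in(\pi,1)$, and continuity of $v$ completes the proof. ∎

### S5 Proof of Theorem 4

*Part (a).* Under $P_1$, the walk $X_i$ has the law of $\sqrt2\,\beta(u)-u$ sampled at $u=0,D_i,2D_i,\ldots$, where $\beta$ is standard Brownian motion. As $D_i\to0$, its supremum converges to that of the continuous path, which is standard exponential. Hence $q$ converges pointwise to the quantile function $\gamma$ of $\Gamma_N$. The gamma density gives
$$
\int_0^\pi e^{\gamma(u)}du=\int_0^{\gamma(\pi)}\frac{z^{N-1}}{(N-1)!}\,dz=\frac{\gamma(\pi)^N}{N!}.
$$
Suppose $P(\Theta p\le x)\ge\pi$ along a subsequence. Apply Theorem 2(a) at level $x/\Theta$, with $C_i\le nD_i+2$. Fatou's lemma gives $x\ge\gamma(\pi)^N/N!$, which is the first claim.

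Applying Fatou's lemma to $\int_0^\infty P(\Theta p>x)\,dx$ gives the second, since
$$
\frac{E\,\Gamma_N^N}{N!}=\frac{(2N-1)!}{(N-1)!\,N!}=\frac12\binom{2N}{N}.
$$

*Part (b).* A forced unit has $X_i^0(n)<L_i$, and $X_i^0(n)\sim\mathcal N(nD_i,2nD_i)$. For large $nD_i$, this event has probability at most $\exp(-\sqrt{nD_i}/4)$, which is $o(1/\Theta)$.

For an unforced unit, let $O_i=X_i(R_i)-L_iU_i$ be the overshoot, and set $O_i=0$ otherwise. Let $\xi_k$ denote the $k$th baseline step. The heights first reached at step $k$ form an interval with right endpoint $X_i^0(k)$ and length at most $(\xi_k)_+$. Integrating over the height gives, for $j\ge2$,
$$
E\,O_i^j\le\frac{n}{L_i}\,\frac{E(\xi_1)_+^{j+1}}{j+1}=O\big(D_i^{(j-1)/2}\big)\to0. \tag{S7}
$$
For an unforced unit, $R_i$ is a record, so $L_ip_i\le O_i+G_i$. Therefore
$$
\Theta p\le\frac{\Theta}{\prod_iL_i}\,\frac{(\Sigma+\sum_iO_i)^N}{N!}+\Theta\,\mathbf 1(\text{some unit is forced}). \tag{S8}
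$$
The first factor tends to one, and $\Sigma$ is stochastically at most $\Gamma_N$. With (S7), this gives $\liminf P(\Theta p\le x)\ge P(\Gamma_N^N/N!\le x)$. Minkowski's inequality gives $\limsup\Theta E(p)\le E\Gamma_N^N/N!$. Proposition 1 and part (a) supply the reverse inequalities.

*Part (c).* The estimated score is $\hat\ell_i=\kappa_i(\ell_i+\varepsilon_iD_i)$, where $\kappa_i=\sigma_i^2/\hat\sigma_i^2$ and $\varepsilon_i=2(\hat\mu_i-\mu_i)/\Delta$. Because $K\Delta^2\to\infty$, we have $\kappa_i\to1$, $\varepsilon_i\to0$, and $\hat L_i/(nD_i)\to1$ in probability.

Condition on the run-in. The estimated baseline walk at time $n$, divided by $\hat L_i$, tends to one in probability, so the probability of forcing vanishes. Bound (S7) keeps its order.

After the onset, the steps are $\kappa_i$ times $\mathcal N\{-(1-\varepsilon_i)D_i,\,2D_i\}$ variables. By Ville's inequality, the rise is stochastically at most $\kappa_i/(1-\varepsilon_i)$ times a standard exponential variable. Hence (S8), with the estimated quantities, gives the same lower limit for $P(\Theta p\le x)$. The design is still guided and its $p$-value is valid, so (a) gives the upper limit. ∎

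### S6 Proof of Theorem 5

Fix $\check Y=y$, and let $\Lambda(\zeta)$ be the likelihood ratio (S3). Validity implies that, for any set $\mathcal A$ of seeds,
$$
\mathbb E(p\,\mathbf 1_{\mathcal A})\ge\int_0^1\{\mathbb P(\mathcal A)-u\}_+\,du=\tfrac12\mathbb P(\mathcal A)^2 .
$$
Take $\mathcal A=\{\Lambda>x\}$ and integrate over $x>0$. With $\zeta'$ an independent seed, this gives
$$
\mathbb E(p\Lambda)\ge\tfrac12\,\mathbb E\min\{\Lambda(\zeta),\Lambda(\zeta')\}.
$$
Let $S'$ be the onset vector of $\zeta'$, and put $d=\sum_iD_i|S_i-S_i'|$. Given the two seeds, the corresponding laws of $\check Y$ are Gaussian with a common covariance and Mahalanobis distance $\sqrt{2d}$. The minimum of their densities integrates to $2\bar\Phi(\sqrt{d/2})$, where $\bar\Phi$ is the standard normal upper tail. Integrating over $y$ under $Q$ thus gives
$$
E(p)\ge\mathbb E\,\bar\Phi(\sqrt{d/2}).
$$

For $x\ge0$, polar coordinates give $\bar\Phi(x)=\frac12E_\theta\exp\{-x^2/(2\sin^2\theta)\}$, where $\theta$ is a uniform angle (Craig, 1991). With $\lambda_i=D_i/(4\sin^2\theta)$,
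$$
\mathbb E\,\bar\Phi(\sqrt{d/2})=\tfrac12\,E_\theta\,\mathbb E\prod_ie^{-\lambda_i|S_i-S_i'|}. \tag{S9}
$$

The inner expectation is bounded by the calculation for the magnitude of a box (Leinster, 2013). Let $\eta_i$ be $\lambda_i/2$ times Lebesgue measure on $[1,K]$, plus mass $1/2$ at each endpoint. Direct integration gives $\int e^{-\lambda_i|s-u|}\eta_i(du)=1$ for every $s\in[1,K]$, and $\eta_i$ has total mass $1+n\lambda_i/2$.

The product kernel in (S9) is positive definite. Apply the Cauchy–Schwarz inequality for this kernel to the law of $S$ and the measure $\otimes_i\eta_i$. It yields
$$
\mathbb E\prod_ie^{-\lambda_i|S_i-S_i'|}\ge\prod_i\frac1{1+n\lambda_i/2}\ge\prod_i\frac{8\sin^2\theta}{nD_i+8}.
$$
Since $E_\theta\sin^{2N}\theta=4^{-N}\binom{2N}{N}$, this proves (5).

Now take independent uniform onsets and the stated Fisher test. Given $S$ and $S'\ne S$, the reference statistic minus the observed one is $\mathcal N(-d,2d)$. Hence
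$$
E(p)=\mathbb E\,\bar\Phi(\sqrt{d/2})+\tfrac12K^{-N}.
$$
For each unit,
$$
\mathbb E\,e^{-\lambda_i|S_i-S_i'|}\le\frac{1+2/\lambda_i}{K}=\frac{D_i+8\sin^2\theta}{KD_i}.
$$
Substituting in (S9) gives
$$
\Theta\,E(p)\le\tfrac12E_\theta\prod_i(D_i+8\sin^2\theta)+\tfrac12\prod_iD_i\ \to\ 2^N\cdot\tfrac12\binom{2N}{N},
$$
which matches (5). ∎
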